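\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\rav}{\stackrel{\triangle}{=}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\bo}{\hfill$\Box$\medskip}

\begin{document}
\title{On a terminal cost that characterizes overtaking optimality in autonomous infinite horizon control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider autonomous infinite-horizon control problems on a compact set of states and assume that the value functions corresponding to random horizons are equicontinuous. We construct a terminal cost, common to all initial states, such that a process is overtaking optimal if and only if it solves every finite-horizon problem with this terminal cost and the terminal cost tends to zero along it. No convexity, dissipativity, or turnpike property is required. Under the same assumptions, overtaking optimality is equivalent to asymptotic optimality under all slowly decreasing discount factors. If the set of states is invariant and the value functions are equi-Lipschitz, the terminal cost yields a transversality condition. If, moreover, the problem is smooth, control-affine, and strongly convex in the control, then the Pontryagin Maximum Principle with this condition leaves exactly one candidate process for almost every interior initial state. Examples show that the characterization can fail without equicontinuity, and the equivalence with discounting can fail without autonomy.
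\end{abstract}

\section*{Introduction.}

By Halkin's theorem \cite{Halkin}, an overtaking optimal process satisfies the Pontryagin Maximum Principle (PMP), but the theorem supplies no boundary condition at infinity. On a finite interval, the boundary condition comes from the terminal cost. The infinite-horizon problem is stated without a terminal cost, and Halkin's example shows that the resulting guess $\psi(\infty)=0$ is wrong. Khlopin \cite{Kh17} replaced it with a condition on limits of payoff gradients, which is necessary when these gradients are bounded.

In this paper we show that, for a broad class of problems, the overtaking criterion has a terminal cost of its own. The class consists of autonomous problems on a compact set of states whose value functions for random horizons are equicontinuous. It contains problems that are controllable in small time, and problems on a convex invariant set in which the gradient bound of \cite{Kh17} holds uniformly in the control. For each problem of this class we construct a function $\Psi$ such that a process is overtaking optimal exactly when it solves all finite-horizon problems with terminal cost $\Psi$ and $\Psi(x(T))\to0$. The optimal trajectories need not converge, and neither need their costs. Under the additional assumptions of Theorems~\ref{th2} and~\ref{th3}, we deduce a boundary condition that selects one process among all solutions of the PMP, and a criterion for the existence of $\eps$-overtaking optimal processes.

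The conditions of \cite{AK,AV,Kh15,Kh17,Kh19} also apply to nonautonomous problems, but they are only necessary. The descriptions of overtaking optimal processes known to us rely on linearity \cite{Bel}, or on convexity or a turnpike property \cite{CHL,Leiz,Zas}. Under strict dissipativity, the limit of the co-state arc was identified in \cite{FK}. The closest predecessor of $\Psi$ is the lower-limit value function of Leizarowitz \cite{Leiz}. Overtaking-type criteria were compared with vanishing discount in \cite{Lip} for finite Markov decision processes and in \cite{Dutta} for more general dynamic programs.

\section{Preliminaries.}

Put $\TT\rav\RR_{\geq0}$. For an initial state $b$ from a set $X\subset\RR^m$, consider the problem
\begin{subequations}\label{prob}
\begin{gather}
\int_0^\infty f_0(x,u)\,dt\to\min,\\
\dot x=f(x,u),\quad u\in U,\label{sys}\\
x(0)=b,\qquad x(t)\in X\quad\forall t\in\TT.
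\end{gather}
\end{subequations}
Let $\UU(b)$ be the set of measurable controls $u:\TT\to U$ for which the solution $y(b,u;\cdot)$ of \eqref{sys} starting at $b$ remains in $X$ for all time. The corresponding pairs $(x,u)$ are the admissible processes. Our standing assumptions are:
\begin{itemize}
\item $X$ is compact, and $U$ is a compact subset of a Euclidean space;
\item $f$, $f_0$, and their derivatives in $x$ are continuous on $\RR^m\times U$;
\item $\UU(b)\neq\varnothing$ for every $b\in X$.
\end{itemize}
We call $X$ invariant if every control is admissible at every $b\in X$. Let $M>0$ bound $|f|$ and $|f_0|$ on $X\times U$, and let $\|\cdot\|$ be the uniform norm on $X$. Set
\[
J(b;u,T)\rav\int_0^T f_0\big(y(b,u;t),u(t)\big)\,dt.
\]

\begin{definition}
Let $\eps\geq0$. An admissible process $(\tx,\tu)$ with $\tx(0)=b$ is $\eps$-overtaking optimal if
\[
\liminf_{T\to\infty}\big[J(b;u,T)-J(b;\tu,T)\big]\geq-\eps\qquad\forall u\in\UU(b).
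\]
For $\eps=0$ it is called overtaking optimal \cite{CHL}.
\end{definition}

We need two families of auxiliary problems. For a bounded function $\varphi:X\to\RR$, the value of the Bolza problem on $[0,T]$ with terminal cost $\varphi$ is
\[
S_T\varphi(b)\rav\inf_{u\in\UU(b)}\big[J(b;u,T)+\varphi(y(b,u;T))\big].
\]
The operators $S_T$ preserve order, are nonexpansive in the uniform norm, and satisfy $S_{T+T'}=S_TS_{T'}$.

For a probability measure $\pi$ on $\TT$ with finite mean, the value of the problem with random horizon $\pi$ is
\[
V_\pi(b)\rav\inf_{u\in\UU(b)}\int_\TT J(b;u,T)\,\pi(dT).
\]
By Fubini's theorem, this is the problem with the discount factor $t\mapsto\pi([t,\infty))$. The measure $\pi_\rho(dT)\rav\rho e^{-\rho T}dT$ gives the usual discount rate $\rho>0$. If $\pi$ is uniform on points $T_1<\dots<T_N$, we write $V[T_1,\dots,T_N]$ for $V_\pi$.

Below, $\omega:\TT\to\TT$ is a nondecreasing function with $\omega(0+)=0$. Our main hypothesis is the following.
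\begin{itemize}
\item[(E)] $|V_\pi(b)-V_\pi(b')|\leq\omega(|b-b'|)$ for all $b,b'\in X$ and all finitely supported $\pi$.
\end{itemize}
It is clearly implied by a shadowing property of payoffs:
\begin{itemize}
\item[(S)] for all $b,b'\in X$ and $u\in\UU(b)$ there is $u'\in\UU(b')$ such that $J(b';u',T)\leq J(b;u,T)+\omega(|b-b'|)$ for all $T\in\TT$.
\end{itemize}
Here are two situations in which (S) holds.

\emph{Bounded gradients.} Let $X$ be convex and invariant, and let $|\frac{\partial J}{\partial b}(b;u,T)|\leq L$ for all $b,u,T$. Take $u'=u$ and $\omega(r)=Lr$. This is the hypothesis of \cite{Kh17}, imposed on all controls instead of the optimal one.

\emph{Controllability.} Suppose that every $b'$ can be steered to every $b$ inside $X$ in time at most $\sigma(|b-b'|)$, where $\sigma$ is nondecreasing and $\sigma(0+)=0$. Steering $b'$ to $b$ and then applying $u$ gives (S) with $\omega=2M\sigma$.

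In some statements we also use the standard convexity condition:
\begin{itemize}
\item[(C)] the sets $\{(f(x,u),f_0(x,u)+r)\mid u\in U,\ r\geq0\}$, $x\in X$, are convex.
\end{itemize}
Under (C), the Filippov--Cesari closure theorem \cite{Cesari} gives the following. If $b_n\to b$ and $u_n\in\UU(b_n)$, then there are $u\in\UU(b)$ and a subsequence along which $y(b_n,u_n;\cdot)\to y(b,u;\cdot)$ uniformly on compact intervals and $J(b;u,t)\leq\lim J(b_n;u_n,t)$ for all $t$.

The symbol $\partial$ stands for the limiting subdifferential. Recall that a function differentiable at a point has, near this point, a $C^1$ minorant and a $C^1$ majorant with the same value and gradient at the point \cite[Proposition 8.5]{RW}.

\section{The Pontryagin Maximum Principle and known boundary conditions}

Only the normal form of the PMP will occur. With $H(x,\psi,u)\rav\psi f(x,u)-f_0(x,u)$, its relations are, for almost all $t$,
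\begin{subequations}\label{pmp}
\begin{align}
\dot x(t)&=f\big(x(t),u(t)\big),\\
-\dot\psi(t)&=\frac{\partial H}{\partial x}\big(x(t),\psi(t),u(t)\big),\label{adj}\\
H\big(x(t),\psi(t),u(t)\big)&=\max_{v\in U}H\big(x(t),\psi(t),v\big).\label{max}
\end{align}
\end{subequations}
We use the finite-horizon PMP in the following form \cite[Theorem 6.2.1]{Vinter}. Let $l_0,l_1$ be locally Lipschitz, and let a process minimize
\[
l_0(x(t_0))+\int_{t_0}^{t_1}f_0(x,u)\,dt+l_1(x(t_1))
\]
among all processes of \eqref{sys} with uniformly close trajectories. Then it satisfies \eqref{pmp} on $[t_0,t_1]$ with an arc $\psi$ such that
\begin{equation}\label{fin}
\psi(t_0)\in\partial l_0(x(t_0)),\qquad-\psi(t_1)\in\partial l_1(x(t_1)).
\end{equation}

For a process $(x,u)$, let $A$ be the matrix solution of $\dot A=\frac{\partial f}{\partial x}(x(t),u(t))A$ with $A(0)$ the identity. Every solution of \eqref{adj} obeys the Cauchy formula
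\begin{equation}\label{cauchy}
-\psi(0)=\int_0^T\frac{\partial f_0}{\partial x}\big(x(t),u(t)\big)A(t)\,dt-\psi(T)A(T).
\end{equation}
If the last term vanishes in the limit, one obtains the formula of Aseev and Kryazhimskii \cite{AK,AV}:
\begin{equation}\label{AK}
-\psi(0)=\int_0^\infty\frac{\partial f_0}{\partial x}\big(x(t),u(t)\big)A(t)\,dt.
\end{equation}
For an overtaking optimal control $\tu$ with bounded payoff gradients, it is proved in \cite{Kh17} that $-\psi(0)$ can be chosen among the partial limits of $\frac{\partial J}{\partial b}(\xi;\tu,T)$ as $\xi\to b$, $T\to\infty$. If the full limit exists, this gives \eqref{AK}. A convexified condition for the weakly overtaking criterion is given in \cite{Kh19}.

Formula \eqref{AK} assigns one co-state arc to a given process. When the process is unknown as well, system \eqref{pmp}, \eqref{AK} can still have a continuum of solutions. Passing to the limit in the solutions of truncated problems does not resolve this difficulty, since their limit need not be overtaking optimal. Both effects occur in Example~1 below.

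\section{The main results}

\begin{theorem}\label{th1}
Let {\rm(E)} hold. There exist a number $c$ and a sequence $\tau_n\to\infty$ such that the limits in
\begin{equation}\label{Psi}
\Psi\rav\lim_{N\to\infty}\lim_{n\to\infty}\Big(V[\tau_n,2\tau_n,\dots,N\tau_n]-\frac{N+1}{2}\,c\,\tau_n\Big)
\end{equation}
exist uniformly on $X$, and the continuous function $\Psi$ has the following properties.

For every $b\in X$ and every function $\gamma:\TT\to\RR$,
\begin{equation}\label{swap}
\inf_{u\in\UU(b)}\liminf_{T\to\infty}\big[J(b;u,T)-\gamma(T)\big]=\liminf_{T\to\infty}\big[S_T\Psi(b)-\gamma(T)\big].
\end{equation}

For every $b\in X$ and every admissible process $(\tx,\tu)$ with $\tx(0)=b$, the following statements are equivalent:
\begin{itemize}
\item[\rm(a)] the process is overtaking optimal;
\item[\rm(b)] the process solves all Bolza problems with terminal cost $\Psi$, that is,
\begin{equation}\label{bolza}
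J(b;\tu,T)+\Psi(\tx(T))=S_T\Psi(b)\qquad\forall T\in\TT,
\end{equation}
and $\Psi(\tx(T))\to0$ as $T\to\infty$;
\item[\rm(c)] for every $\eps>0$,
\[
\sup_{u\in\UU(b)}\operatorname{mes}\{T\in\TT\mid J(b;u,T)<J(b;\tu,T)-\eps\}<\infty;
\]
\item[\rm(d)] for every sequence of probability measures $\mu_n$ on $\TT$ with finite means and with densities tending to zero uniformly,
\[
\int_\TT J(b;\tu,T)\,\mu_n(dT)-V_{\mu_n}(b)\to0.
\]
\end{itemize}
\end{theorem}

Equality \eqref{swap} says that minimization over controls commutes with the lower limit over horizons once $\Psi$ is added to the cost. Statement (c) is a uniform boundedness principle. The definition of overtaking optimality lets each competitor lead by $\eps$ for a finite time, and this time turns out to be bounded independently of the competitor. Statement (d) covers, in particular, the discount rates $\rho\to0$; the error in it is not multiplied by $\rho$.

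The proof also shows that $T\mapsto S_T\Psi(b)-cT$ is almost periodic. By (b), the cost of an overtaking optimal process is therefore the sum of $cT$, an almost periodic function, and $o(1)$. For such a process we also have
\begin{equation}\label{value}
\Psi(b)=\lim_{n\to\infty}\big[J(b;\tu,\tau_n)-c\tau_n\big].
\end{equation}

Theorem~\ref{th1} applies to data that depend smoothly and periodically on time, after the phase is adjoined to the state. It suffices to check (E) in the original state variable, uniformly in the phase. Indeed, by dynamic programming, advancing the phase by $h$ changes $V_\pi$ by at most $2Mh+\omega(Mh)$.

We turn to the PMP. Call the problem \emph{regular} if $U$ is convex, $f$ and $f_0$ are of class $C^2$, $f$ is affine in $u$, and $\frac{\partial^2f_0}{\partial u^2}$ is positive definite.

\begin{theorem}\label{th2}
Let $X$ be invariant, let {\rm(E)} hold with $\omega(r)=Lr$, and let $b\in\operatorname{int}X$. Then $\Psi$ is $L$-Lipschitz, and the following holds.
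\begin{itemize}
\item[\rm(i)] Let $(\tx,\tu)$ be overtaking optimal with $\tx(0)=b$. Every sequence tending to infinity has a subsequence $t_n$ for which there are $\zeta_n\in\partial\Psi(\tx(t_n))$ and a solution $(\tx,\tu,\psi)$ of \eqref{pmp} on $\TT$ with
\begin{equation}\label{corr}
-\psi(0)=\lim_{n\to\infty}\Big[\int_0^{t_n}\frac{\partial f_0}{\partial x}\big(\tx(t),\tu(t)\big)A(t)\,dt+\zeta_nA(t_n)\Big].
\end{equation}
\item[\rm(ii)] For the same process, let $\Psi$ be differentiable at $\tx(\theta)$ for some $\theta\in\TT$. Then the solution of \eqref{adj} with $-\psi(\theta)=\Psi'(\tx(\theta))$ satisfies \eqref{max} almost everywhere on $\TT$.
\item[\rm(iii)] Let the problem be regular, and let $\Psi$ be differentiable at $b$, as it is for almost all $b\in\operatorname{int}X$. Then system \eqref{pmp} with the conditions
\begin{equation}\label{complete}
x(0)=b,\qquad-\psi(0)=\Psi'(b)
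\end{equation}
has exactly one solution $(x,u,\psi)$, and no other process starting at $b$ is overtaking optimal. If this process is overtaking optimal, then the optimal trajectories of the problems with discount rate $\rho$ and initial state $b$ converge to $x$ as $\rho\to0$, uniformly on compact intervals.
\end{itemize}
\end{theorem}

The right-hand side of \eqref{complete}, unlike that of \eqref{AK}, does not involve the unknown process. The next theorem decides approximate solvability by comparing two values.

\begin{theorem}\label{th3}
Let {\rm(S)} and {\rm(C)} hold, and let $b\in X$. An $\eps$-overtaking optimal process starting at $b$ exists for every $\eps>0$ if and only if
\begin{equation}\label{exist}
\lim_{\rho\to0}\Big[V_{\pi_\rho}(b)-\int_0^\infty\rho e^{-\rho T}S_T\Psi(b)\,dT\Big]=0.
\end{equation}
\end{theorem}

The proofs occupy Section~\ref{proofs}.

As a first illustration, take Halkin's example: $\dot x=(1-x)u$, $f_0=-(1-x)u$, $X=U=[0,1]$. Its payoff gradients are bounded, $c=0$, and \eqref{value} gives $\Psi(x)=x-1$. Every process satisfies \eqref{bolza}, so (b) reduces to $x(T)\to1$. Theorem~\ref{th2}(ii) gives $\psi\equiv-1$, the nonvanishing co-state arc of this example.

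\medskip
\noindent\textbf{Example 1: formula \eqref{AK} and truncation both fail to select the optimum.}
Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi(3/2)=-3$. Let $X=U=[-2,2]$, $b\in(-1,0)$, and
\[
\dot x=u-x,\qquad f_0=\tfrac12(u-x)^2+\tfrac12(1-x^2)^2+\chi'(x)(u-x).
\]
The problem is regular. Its payoff gradients are bounded because $A(t)=e^{-t}$. With $Q(x)\rav x-x^3/3$, for either choice of sign,
\begin{equation}\label{square}
J(b;u,T)=\frac12\int_0^T\big(\dot x\mp(1-x^2)\big)^2dt\pm\big(Q(x(T))-Q(b)\big)+\chi(x(T)).
\end{equation}
Either $J\to+\infty$, or $(1-x^2)^2$ is summable and $x(T)$ tends to $1$ or to $-1$. Since $Q(b)-Q(-1)<Q(1)-Q(b)$, identity \eqref{square} shows that the only overtaking optimal process is the one with $\dot x=-(1-x^2)$. Here $c=0$ and $\Psi(b)=Q(b)-Q(-1)$, so \eqref{complete} reads $\psi(0)=-(1-b^2)$.

In the region $|x|<1$, $|\psi|\leq1-x^2$, system \eqref{pmp} becomes $\dot x=\psi$, $\dot\psi=-2x(1-x^2)$. This region is invariant, because $\psi^2-(1-x^2)^2$ is conserved. Hence every $\psi(0)$ with $|\psi(0)|\leq1-b^2$ gives a solution with $\psi(T)A(T)\to0$. All these solutions satisfy \eqref{AK}.

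Now truncate the problem at time $T$, with no terminal cost. Put $\kappa\rav\inf_TV[T](1)$. Moving from $1$ to $3/2$ at speed $1/2$ shows that $\kappa<-2$. One can wait at the point $1$ for free, so
\[
\limsup_{T\to\infty}V[T](b)\leq Q(1)-Q(b)+\kappa<0.
\]
For large $T$, an optimal trajectory must therefore reach the point $1$, and its cost after that is at least $\kappa$. By \eqref{square}, the integral of $(\dot x-(1-x^2))^2$ up to the first hitting time tends to zero. Thus the truncated optima converge to the solution of $\dot x=1-x^2$, which moves in the wrong direction.

\medskip
\noindent\textbf{Example 2: hypothesis (E) cannot be dropped.}
Let $X=[0,1]^2$, $U=[0,1]$, $q(s)\rav2s^2-s$, and
\[
\dot x_1=x_2(1-x_1),\qquad\dot x_2=u(1-x_2),\qquad f_0=q'(x_1)\,x_2(1-x_1).
\]
Then $J=q(x_1(T))-q(x_1(0))$. Resting at a point $(a,0)$ is overtaking optimal, since any other control gives $x_1(T)\to1$ and $q(1)\geq q(a)$.

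Start at $(0,0)$, raise $x_2$ to a small value $\eta$, and keep it there. The cost is at most $-3/32$ while $x_1\in[1/8,3/8]$, which lasts at least $1/(4\eta)$. So (c) and (d) fail. Moreover, no continuous $\Psi$ makes (b) necessary for all initial states. Such a function would satisfy $\Psi(a,0)=0$ for all $a$ and $\Psi(1/4,\eta)\geq-q(1/4)=1/8$ for all small $\eta>0$.

\medskip
\noindent\textbf{Example 3: general time dependence is not allowed.}
Let $\beta:\TT\to[0,1]$ be smooth, vanish outside the intervals $[k!,k!+1]$, $k\geq2$, and have integral $1/2$ over each of them. Let $X=U=[0,1]$, $\dot x=u-x$, $x(0)=0$, and $f_0=x-u+x(1-x)+\beta(t)x$. The payoff gradients are again uniformly bounded, and
\[
J=-x(T)+\int_0^T\big[x(1-x)+\beta(t)x\big]dt.
\]
If the integral stays bounded, then $x(T)\to0$. Hence $u\equiv0$ is overtaking optimal. However, switching to $u=1$ at time $k!+1$ gives $J<-1/4$ on the whole of $[k!+3,(k+1)!]$, so (c) and (d) fail.

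\section{Proofs of the theorems}\label{proofs}

We first describe the limits of the operators $S_T$ and construct $\Psi$ from them. Then we prove the two inequalities contained in \eqref{swap}.

Compactness of relative payoffs is the starting point of \cite{Kh17}. The limit group of Lemma~\ref{lgroup} is a classical device for contraction semigroups \cite{DS}. Averaging over many widely separated horizons in Lemma~\ref{lpsi} is modeled on the spreading models of Brunel and Sucheston \cite{BS}. Hypothesis (E) is assumed throughout, and $C\rav\omega(\operatorname{diam}X)$.

\begin{lemma}\label{lnorm}
There is a number $c$ such that, after $f_0$ is replaced with $f_0-c$, we have $J\geq-C$ and $-C\leq V_\pi\leq2C$ for all finitely supported $\pi$.
\end{lemma}

\noindent\emph{Proof.}
Since $V[T+T']=S_TV[T']$, the function $T\mapsto\max_XV[T]$ is subadditive and $T\mapsto\min_XV[T]$ is superadditive. They are locally bounded and differ by at most $C$. By Fekete's lemma they have a common growth rate $c$, and $\min_XV[T]\leq cT\leq\max_XV[T]$. After the replacement, $\|V[T]\|\leq C$ for all $T$. In particular, $J\geq-C$.

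Let $\pi$ be supported in $[0,T']$, and choose $u$ with $J(b;u,T')\leq C+\delta$. The cost of $u$ on $[T,T']$ is at least $-C$. Hence $J(b;u,T)\leq2C+\delta$ for all $T\leq T'$, and $V_\pi(b)\leq2C+\delta$ for every $\delta>0$.
\bo

Subtracting a constant from $f_0$ affects neither the PMP nor the assertions to be proved. From now on we assume $c=0$, enlarging $M$ if necessary.

Let $\KK$ be the closure in $C(X)$ of the set of all $V_\pi$ with finitely supported $\pi$. It is compact by (E), Lemma~\ref{lnorm}, and the Arzel\`a--Ascoli theorem. Denote by $\pi+t$ the translate of $\pi$ by $t$, and by $\delta_0$ the unit mass at zero. Then
\[
S_tV_\pi=V_{\pi+t},\qquad\alpha V_\pi=V_{\alpha\pi+(1-\alpha)\delta_0}\qquad\forall t\in\TT,\ \alpha\in[0,1].
\]
So $\KK$ contains the zero function and is invariant under all $S_t$ and under multiplication by $\alpha\in[0,1]$. The same identities give $V[T]=S_T0$ and, for $N\geq2$,
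\begin{equation}\label{rec}
V[T_1,\dots,T_N]=S_{T_1}\Big(\tfrac{N-1}{N}\,V[T_2-T_1,\dots,T_N-T_1]\Big).
\end{equation}

Let $\NN$ be the set of nonexpansive order-preserving maps of $\KK$ into itself, with the metric $d(g,h)\rav\max_{\varphi\in\KK}\|g\varphi-h\varphi\|$. It is compact, again by the Arzel\`a--Ascoli theorem. Composition is continuous, because $d(gh,g'h')\leq d(g,g')+d(h,h')$. Since $\|V_{\pi+s}-V_{\pi+t}\|\leq M|s-t|$, we have
\begin{equation}\label{lip}
d(S_s,S_t)\leq M|s-t|.
\end{equation}
Let $\GG\subset\NN$ be the nonempty compact set of partial limits of $S_t$ as $t\to\infty$.

\begin{lemma}\label{lgroup}
The set $\GG$ is a commutative group under composition. Its unit $E$ has the following properties.
\begin{itemize}
\item[\rm(1)] If $t_n\to\infty$, $s_n-t_n\to\infty$, and $S_{t_n}$, $S_{s_n}$ have the same limit, then $S_{s_n-t_n}\to E$.
\item[\rm(2)] For every $\eta>0$ there is $\ell$ such that each interval of length $\ell$ in $\TT$ contains a point $\tau$ with $d(S_\tau,E)<\eta$.
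\end{itemize}
\end{lemma}

\noindent\emph{Proof.}
Let $S_{t_n}\to g$ and $S_{s_n}\to h$, where $t_n,s_n\to\infty$. Then $gh=hg=\lim S_{t_n+s_n}\in\GG$. Passing to subsequences, we can arrange that $s_n-t_n\to\infty$ and $S_{s_n-t_n}\to k\in\GG$, and then $gk=h$. A nonempty commutative semigroup in which all such equations are solvable is a group.

In (1), let $g$ be the common limit. Every partial limit $k$ of $S_{s_n-t_n}$ lies in $\GG$ and satisfies $gk=g$. Hence $k=E$.

For (2), the open sets $\{h\in\NN\mid d(S_sh,E)<\eta\}$, $s\in\TT$, cover $\GG$, since the inverse of each element of $\GG$ is a limit of operators $S_s$. Choose a finite subcover, with parameters $s_1,\dots,s_k$. Its union contains $S_T$ for all large $T$. For each such $T$, one of the points $T+s_i$ is as required.
\bo

Fix $\tau_n\to\infty$ with $S_{\tau_n}\to E$. Define elements of $\KK$ by
\[
\Psi_1\rav E0,\qquad\Psi_N\rav E\big(\tfrac{N-1}{N}\Psi_{N-1}\big)\quad(N\geq2).
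\]
Since $E^2=E$, we have $E\Psi_N=\Psi_N$.

\begin{lemma}\label{lpsi}
Fix $N$. Suppose that, as $n\to\infty$, we have $T_1^n\to\infty$, $T_{i+1}^n-T_i^n\to\infty$ for $i<N$, and $S_{T_i^n}\to g$ for all $i\leq N$. Then $V[T_1^n,\dots,T_N^n]\to g\Psi_N$ uniformly.

The sequence $\Psi_N$ is nondecreasing and converges uniformly to a function $\Psi\in\KK$. This function satisfies \eqref{Psi} and $E\Psi=\Psi$.
\end{lemma}

\noindent\emph{Proof.}
For $N=1$ we have $S_{T_1^n}0\to g0=gE0=g\Psi_1$. Let $N\geq2$. By Lemma~\ref{lgroup}(1), the points $T_i^n-T_1^n$, $i\geq2$, satisfy the hypothesis with $N-1$ and $E$ in place of $N$ and $g$. By induction and \eqref{rec},
\[
V[T_1^n,\dots,T_N^n]\to g\big(\tfrac{N-1}{N}\Psi_{N-1}\big)=gE\big(\tfrac{N-1}{N}\Psi_{N-1}\big)=g\Psi_N.
\]

Next, $S_{i\tau_n}\to E$ for every natural $i$. The uniform measure on $\{\tau_n,\dots,(N+1)\tau_n\}$ is the average of the uniform measures on its $N$-point subsets, and $V_\pi$ is concave in $\pi$. Letting $n\to\infty$, we get $\Psi_{N+1}\geq\Psi_N$. A monotone sequence in the compact set $\KK$ converges uniformly. The remaining assertions follow at once.
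\bo

For $b\in X$ and $u\in\UU(b)$, put
\[
D(b;u,T)\rav J(b;u,T)-S_T\Psi(b).
\]
By Lemma~\ref{lnorm} and \eqref{lip}, $D\geq-3C$ and $D$ is $2M$-Lipschitz in $T$. The next lemma says that no control can beat $S_T\Psi$ for long.

\begin{lemma}\label{llow}
For every $\eps>0$, the measure of the set $\{T\in\TT\mid D(b;u,T)<-\eps\}$ is bounded uniformly in $b\in X$ and $u\in\UU(b)$.
\end{lemma}

\noindent\emph{Proof.}
Suppose that these measures are unbounded. Fix $N$ with $\|\Psi-\Psi_N\|<\eps$. For each $n$, cover $\NN$ by finitely many balls of radius $1/n$. For one of these balls, the set of $T$ such that $D(b;u,T)<-\eps$ and $S_T$ lies in the ball still has arbitrarily large measure for suitable $b,u$. Thus we can find $b_n$, $u_n$, and points $T_1^n,\dots,T_N^n$ such that
\[
T_1^n\geq n,\quad T_{i+1}^n-T_i^n\geq n,\quad d(S_{T_i^n},S_{T_j^n})\leq2/n,\quad D(b_n;u_n,T_i^n)<-\eps.
\]
Along a subsequence, $b_n\to b$ and all $S_{T_i^n}$ converge to one $g\in\GG$. Using the control $u_n$, we obtain
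\[
V[T_1^n,\dots,T_N^n](b_n)\leq\frac1N\sum_{i=1}^NS_{T_i^n}\Psi(b_n)-\eps.
\]
By Lemma~\ref{lpsi}, $g\Psi_N(b)\leq g\Psi(b)-\eps$. Since $g$ is nonexpansive, this contradicts the choice of $N$.
\bo

Together with the Lipschitz continuity of $D$, the lemma gives
\begin{equation}\label{low}
\liminf_{T\to\infty}D(b;u,T)\geq0\qquad\forall b\in X,\ u\in\UU(b).
\end{equation}
Together with the bound $D\geq-3C$, it gives, for measures $\mu_n$ as in (d),
\begin{equation}\label{neg}
\sup_{u\in\UU(b)}\int_\TT\max\{-D(b;u,T),0\}\,\mu_n(dT)\to0.
\end{equation}

We now show that, along any sequence of horizons, a single control nearly attains $S_T\Psi$ infinitely often.

\begin{lemma}\label{lup}
Let $b\in X$, $t_n\to\infty$, $S_{t_n}\to g$, and $a>g\Psi(b)$. Then there is $u\in\UU(b)$ such that $J(b;u,t_n)<a$ for infinitely many $n$.
\end{lemma}

\noindent\emph{Proof.}
It suffices to find a term $s\geq1$ of the sequence $t_n$, a control $u\in\UU(b)$, and a partial limit $g'$ of the operators $S_{t_n-s}$ such that
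\begin{equation}\label{step}
J(b;u,s)<a,\qquad J(b;u,s)+g'\Psi\big(y(b,u;s)\big)<a.
\end{equation}
Indeed, by the second inequality, the hypotheses of the lemma then hold again for the point $y(b,u;s)$, a subsequence of $t_n-s$, and the number $a-J(b;u,s)$. Repeat the step indefinitely and concatenate the pieces. Each piece lasts at least one unit of time, so the result is an admissible control on $\TT$. Every junction time is a term of the original sequence. By the first inequality, the cost accumulated at each junction is less than $a$.

To obtain \eqref{step}, put $a_0\rav g\Psi(b)\geq-C$ and $\delta\rav(a-a_0)/4$. Fix $k$ with $\|\Psi-\Psi_k\|<\delta$. Then fix $N>k$ so large that
\[
\Big(1-\frac kN\Big)(a_0+2\delta)-\frac kN\,C>a_0+\delta.
\]
With this choice, if $N$ numbers are at least $-C$ and their mean is at most $a_0+\delta$, then at least $k+1$ of them do not exceed $a_0+2\delta$.

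Thinning out the sequence, assume that it increases and $t_{n+1}-t_n\to\infty$. By Lemma~\ref{lpsi},
\[
V[t_{j+1},\dots,t_{j+N}](b)\to g\Psi_N(b)\leq a_0\qquad\text{as }j\to\infty.
\]
So, for each large $j$, there are a control $u_j\in\UU(b)$ and points $T_0^j<\dots<T_k^j$ among $t_{j+1},\dots,t_{j+N}$ such that
\begin{equation}\label{many}
J(b;u_j,T_i^j)\leq a_0+2\delta,\qquad i=0,\dots,k.
\end{equation}
Put $\xi_j\rav y(b,u_j;T_0^j)$. Averaging \eqref{many} over $i=1,\dots,k$, we get
\[
J(b;u_j,T_0^j)+V[T_1^j-T_0^j,\dots,T_k^j-T_0^j](\xi_j)\leq a_0+2\delta.
\]
By Lemmas~\ref{lgroup}(1) and~\ref{lpsi}, the value functions in this inequality converge uniformly to $\Psi_k$. Therefore
\begin{equation}\label{almost}
J(b;u_j,T_0^j)+\Psi(\xi_j)\leq a_0+3\delta+o(1).
\end{equation}

For each $j$, let $g_j$ be a partial limit of $S_{t_n-T_0^j}$ as $n\to\infty$. Choose $n_j$ such that $t_{n_j}-T_0^j\geq j$ and $d(S_{t_{n_j}-T_0^j},g_j)<1/j$. Lemma~\ref{lgroup}(1) shows that $g_j\to E$, whence $g_j\Psi\to\Psi$ uniformly. By \eqref{many} and \eqref{almost}, for large $j$ the choice $s=T_0^j$, $u=u_j$, $g'=g_j$ satisfies \eqref{step}.
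\bo

\noindent\emph{Proof of Theorem~\ref{th1}.}
Formula \eqref{Psi} was established in Lemma~\ref{lpsi}. The inequality $\geq$ in \eqref{swap} follows from \eqref{low}. For the opposite inequality, take $t_n\to\infty$ realizing the lower limit on the right and such that $S_{t_n}$ converges. By Lemma~\ref{lup}, for each $\delta>0$ some control satisfies $J(b;u,t_n)<S_{t_n}\Psi(b)+\delta$ infinitely often. This proves \eqref{swap}.

Apply \eqref{swap} with $\gamma(T)=J(b;\tu,T)$. We see that (a) is equivalent to the inequality $\limsup_{T\to\infty}D(b;\tu,T)\leq0$. In view of \eqref{low}, it is thus equivalent to
\begin{equation}\label{zero}
D(b;\tu,T)\to0\qquad\text{as }T\to\infty.
\end{equation}

Clearly, (b) implies \eqref{zero}. Conversely, assume \eqref{zero} and fix $T$. Then
\[
J(b;\tu,T+\tau_n)\to S_TE\Psi(b)=S_T\Psi(b).
\]
On the other hand, \eqref{low}, applied to the point $\tx(T)$ and the control $\tu(T+\cdot)$, gives
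\[
\liminf_{n\to\infty}\big[J(b;\tu,T+\tau_n)-J(b;\tu,T)\big]\geq E\Psi(\tx(T))=\Psi(\tx(T)).
\]
Hence $J(b;\tu,T)+\Psi(\tx(T))\leq S_T\Psi(b)$. The reverse inequality holds by the definition of $S_T$, so we have \eqref{bolza}. Now $\Psi(\tx(T))=-D(b;\tu,T)\to0$, and (b) is proved.

Next, \eqref{zero} implies (c) by Lemma~\ref{llow}. It also implies (d): the integrals of $D(b;\tu,\cdot)$ with respect to $\mu_n$ tend to zero, while by \eqref{neg} those of $D(b;u,\cdot)$ are at least $-o(1)$ uniformly in $u$.

Finally, suppose that (a) fails. Since costs are Lipschitz in $T$, there are $u$ and $\eps>0$ such that $J(b;u,T)<J(b;\tu,T)-\eps$ on a set of infinite measure. Then (c) fails. So does (d), if we take $\mu_n$ uniform on a bounded subset of this set of measure $n$.
\bo

Formula \eqref{value} follows from \eqref{zero}, because $S_{\tau_n}\Psi\to\Psi$. The almost periodicity of $S_T\Psi$ follows from Lemma~\ref{lgroup}(2) and the estimate $\|S_{T+\tau}\Psi-S_T\Psi\|\leq d(S_\tau,E)$.

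\medskip
\noindent\emph{Proof of Theorem~\ref{th2}.}
All functions in $\KK$, including $\Psi$, are now $L$-Lipschitz. The maps $\xi\mapsto y(\xi,u;t)$ are local diffeomorphisms sending $X$ into $X$. Hence trajectories starting in $\operatorname{int}X$ stay there, and the state constraint plays no role. We prove (i) and (ii) for every process satisfying \eqref{bolza}; by Theorem~\ref{th1} this covers all overtaking optimal ones. The argument is the usual derivation of sensitivity relations; cf.\ \cite[Chapter 12]{Vinter}.

(i) The functional
\[
-S_T\Psi(x(0))+\int_0^Tf_0(x,u)\,dt+\Psi(x(T))
\]
is nonnegative on all processes starting in $X$, and it vanishes on $(\tx,\tu)$. By \eqref{fin}, there is a solution $\psi_T$ of \eqref{adj}, \eqref{max} on $[0,T]$ with $|\psi_T(0)|\leq L$ and $-\psi_T(T)\in\partial\Psi(\tx(T))$. Choose a subsequence $t_n$ of the given sequence along which $\psi_{t_n}(0)$ converges. The arcs $\psi_{t_n}$ then converge, uniformly on compact intervals, to a solution $\psi$ of \eqref{adj}, \eqref{max} on $\TT$. With $\zeta_n\rav-\psi_{t_n}(t_n)$, formula \eqref{cauchy} gives \eqref{corr}.

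(ii) Take $C^1$ functions $\varphi_-\leq\Psi\leq\varphi_+$ near $\tx(\theta)$ that have the same value and gradient as $\Psi$ at this point. Let $\psi$ be the arc in the statement. On $[0,\theta]$, the process locally minimizes
\[
-S_\theta\Psi(x(0))+\int_0^\theta f_0(x,u)\,dt+\varphi_+(x(\theta)).
\]
The co-state arc provided by \eqref{fin} equals $\psi$ at $\theta$, hence coincides with $\psi$. So \eqref{max} holds on $[0,\theta]$.

Now fix $s>0$. Equality \eqref{bolza} for $T=\theta+\tau_n$ and the Bellman principle give, for large $n$,
\[
S_{\tau_n}\Psi(\tx(\theta))=\int_\theta^{\theta+s}f_0(\tx,\tu)\,dt+S_{\tau_n-s}\Psi(\tx(\theta+s)).
\]
Let $\Phi\in\KK$ be a partial limit of $S_{\tau_n-s}\Psi$. Then $S_s\Phi=\Psi$. Consequently, the functional
\[
-\varphi_-(x(\theta))+\int_\theta^{\theta+s}f_0(x,u)\,dt+\Phi(x(\theta+s))
\]
is nonnegative when $x(\theta)$ is near $\tx(\theta)$. Passing to the limit in the preceding equality, we see that it vanishes on $(\tx,\tu)$. By \eqref{fin}, the corresponding co-state arc is again $\psi$. So \eqref{max} holds on $[\theta,\theta+s]$, and $s$ is arbitrary.

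(iii) In a regular problem, $H(x,\psi,\cdot)$ has a unique maximizer on $U$, which is locally Lipschitz in $(x,\psi)$. Thus \eqref{pmp}, \eqref{complete} is a Cauchy problem with a locally Lipschitz right-hand side. Its solution is global, because $x$ stays in $X$ and \eqref{adj} is affine in $\psi$ with bounded coefficients. By (ii) with $\theta=0$, every process satisfying \eqref{bolza} coincides with this solution.

Suppose that this process is overtaking optimal. Let $(x_\rho,u_\rho)$ be optimal for the discount rate $\rho$; such processes exist since (C) holds. Comparing them with the overtaking optimal process and using \eqref{zero}, we get $\limsup_{\rho\to0}\int D(b;u_\rho,T)\,\pi_\rho(dT)\leq0$. Together with \eqref{neg}, this yields
\begin{equation}\label{L1}
\int_\TT|D(b;u_\rho,T)|\,\pi_\rho(dT)\to0\qquad\text{as }\rho\to0.
\end{equation}
Fix $t\in\TT$ and $\eta>0$, and consider three conditions on $T\geq t$:
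\[
d(S_{T-t},E)<\eta,\qquad D\big(x_\rho(t);u_\rho(t+\cdot),T-t\big)\geq-\eta,\qquad D(b;u_\rho,T)\leq\eta.
\]
By Lemma~\ref{lgroup}(2) and \eqref{lip}, the first holds on a set whose $\pi_\rho$-measure is bounded away from zero as $\rho\to0$. By Lemma~\ref{llow} and \eqref{L1}, the other two hold on sets whose $\pi_\rho$-measure tends to one. Hence, for small $\rho$, some $T$ satisfies all three, and
\[
J(b;u_\rho,t)+\Psi(x_\rho(t))\leq J(b;u_\rho,T)+2\eta\leq S_T\Psi(b)+3\eta\leq S_t\Psi(b)+4\eta.
\]
By the closure theorem, every sequence $\rho_n\to0$ has a subsequence along which $x_{\rho_n}$ converges to the trajectory of a process satisfying \eqref{bolza}. There is only one such process, so the whole family converges.
\bo

\noindent\emph{Proof of Theorem~\ref{th3}.}
By \eqref{swap}, a process is $\eps$-overtaking optimal if and only if $\limsup_{T\to\infty}D(b;u,T)\leq\eps$. The bracket in \eqref{exist} equals $\inf_u\int D(b;u,T)\,\pi_\rho(dT)$, and its lower limit is nonnegative by \eqref{neg}. These two facts prove the necessity of \eqref{exist}.

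Conversely, \eqref{exist} and \eqref{neg} provide controls $u_\rho$ satisfying \eqref{L1}. For each natural $n$, Fubini's theorem gives
\[
\int_\TT\int_s^{s+n}|D(b;u_\rho,T)|\,dT\,\pi_\rho(ds)\leq ne^{\rho n}\int_\TT|D(b;u_\rho,T)|\,\pi_\rho(dT),
\]
and the right-hand side tends to zero with $\rho$. So there are $u_n\in\UU(b)$ and $s_n\in\TT$ such that $\int_{s_n}^{s_n+n}|D(b;u_n,T)|\,dT\leq1/n$. Since $D$ is Lipschitz in $T$, it follows that $D(b;u_n,s_n+t)\to0$ for every $t\in\TT$.

Pass to a subsequence along which $S_{s_n}\to h\in\NN$ and $\xi_n\rav y(b,u_n;s_n)\to\xi$. Then
\[
J(b;u_n,s_n)\to h\Psi(b),\qquad J\big(\xi_n;u_n(s_n+\cdot),t\big)\to S_th\Psi(b)-h\Psi(b).
\]
The closure theorem gives $v\in\UU(\xi)$ with $J(\xi;v,t)\leq S_th\Psi(b)-h\Psi(b)$ for all $t$. Let $v_n\in\UU(\xi_n)$ be the control that (S) associates with $v$. Let $w_n$ follow $u_n$ up to time $s_n$ and $v_n$ afterwards. For all $t\in\TT$,
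\[
D(b;w_n,s_n+t)\leq|J(b;u_n,s_n)-h\Psi(b)|+\omega(|\xi_n-\xi|)+d(S_{s_n},h).
\]
The right-hand side does not depend on $t$ and tends to zero. Hence, for every $\eps>0$, the control $w_n$ is $\eps$-overtaking optimal when $n$ is large.
\bo

\end{document}
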